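# Beyond Additive Degradation: Paid Logistic Regression with Arbitrary Noise Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

In online logistic regression with paid noisy features, the learner's payment determines the law of the noise added to the next feature vector. Kim, Jang and Yun (2026) proved $\widetilde O(\sqrt{dT})$ regret for a known noise profile, assuming that a cheaper observation is a more expensive one plus independent noise. We remove this assumption. For every known sub-Gaussian profile we obtain regret $C^d d^{d/4}\sqrt T$, with no logarithmic factor. We also prove a lower bound $C^{-d}\min\{T,d^{d/4}\sqrt T\}$, which holds even when all payments have the same noise covariance. If paying more never increases the prediction loss of a fixed predictor, a second algorithm achieves $\sqrt d\,T^{1/2+o(1)}$. Under this condition we also improve the unknown-profile bound from $\widetilde O(d^{1/3}T^{2/3})$ to the smaller of $O(d^{1/3}T^{2/3})$ and $\widetilde O(T^{2/3})+\sqrt d\,T^{1/2+o(1)}$.

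## 1 Introduction

A cheap measurement is seldom an expensive one with extra noise on top. A laboratory may buy accuracy by using an instrument with a smaller tolerance, by averaging repeated tests, or by changing its assay. The first two options shrink the error, but in general they do not remove an independent part of it. The third may change the shape of the error altogether.

Merlis, Jang and Cesa-Bianchi (2026) studied the trade-off between payment and prediction error in online linear regression, where only the noise covariance matters. Kim, Jang and Yun (2026), henceforth KJY, showed that covariance does not determine the logistic loss. They therefore assumed *ordered additive degradation*, under which samples at a high payment can be turned into samples at every lower payment. Their Theorems 5 and 10 give regret $\widetilde O(\sqrt{dT})$ for a known profile and $\widetilde O(d^{1/3}T^{2/3})$ for an unknown one. Their one-dimensional lower bounds are $\Omega(\sqrt T)$ and $\Omega(T^{2/3})$. They left weaker conditions on the noise as an open direction.

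Without additive degradation, there may be a continuum of payments none of which can simulate another. We ask:

> *Is $\sqrt T$ regret still attainable, and what does an ordering of the noise buy?*

**Contributions.**

- **Optimal $\sqrt T$ regret with no ordering (Theorem 4).** Every known profile admits regret $C^dd^{d/4}\sqrt T$. For fixed $d$, this removes both the ordering assumption and the logarithmic factor from KJY's Theorem 5.
- **The price of having no ordering (Theorem 5).** The factor $d^{d/4}$ is necessary up to $e^{O(d)}$, even with constant noise covariance. Once $d\ge3+\log T$, the regret is $T^{1-o(1)}$.
- **Monotone loss restores the dependence on $d$ (Theorem 10).** Monotonicity of the prediction loss suffices for regret $\sqrt d\,T^{1/2+o(1)}$. This covers rescaled noise and averaged measurements.
- **Sharper regret with an unknown profile (Theorem 11).** Under monotone loss, we remove the logarithmic factor from KJY's Theorem 10. A second bound removes the dimension from the $T^{2/3}$ term.

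Appendix A credits the techniques we build on.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, $[K]=\{1,\dots,K\}$, and $\tau=\log(eT)$. For a random vector $V$ with law $P$, let $\phi_V(z)=\phi_P(z)=\mathbb Ee^{iz^\top V}$. This is an entire function on $\mathbb C^d$ when $V$ is sub-Gaussian. Constants $C,C',C_1,\dots$ depend only on the parameters $S,B,R,\lambda$ below, and $C$ may change from line to line.

## 2 Problem Setting

We use the model of KJY. Let $\mathcal V=\{\nu\in\mathbb R^d:\|\nu\|\le S\}$ and $\mu(z)=1/(1+e^{-z})$. The features $X_t$ are i.i.d. with unknown law $D_X$, and $Y_t\mid X_t\sim\mathrm{Bernoulli}(\mu(X_t^\top\theta^\star))$ for an unknown $\theta^\star\in\mathcal V$.

In round $t$, the learner chooses a payment $c_t\in[0,1]$ and a predictor $\nu_t\in\mathcal V$, possibly at random. It then sees $\widehat X_t=X_t+N_t(c_t)$ and $Y_t$. Given $c_t$, the noise has mean zero and is independent of $(X_t,Y_t)$ and of the past. With $\ell(y,z)=\log(1+e^z)-yz$, $\widehat X(c)=X+N(c)$ and a known $\lambda>0$, define

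$$L(c,\nu)=\mathbb E\,\ell\big(Y,\nu^\top\widehat X(c)\big)+\lambda c,\qquad L^\star(c)=\min_{\nu\in\mathcal V}L(c,\nu),\qquad L^\star=\inf_cL^\star(c).$$

Let $\nu^\star(c)$ attain $L^\star(c)$. The regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}(L(c_t,\nu_t)-L^\star)$.

**Assumption 1 (Sub-Gaussian feature and noise).** For known $B$ and $R$, we have $\|\mathbb EX\|\le B$. Both $\mathbb Ee^{u^\top(X-\mathbb EX)}$ and $\mathbb Ee^{u^\top N(c)}$ are at most $e^{R^2\|u\|^2/2}$ for all $u$ and $c$.

This assumption is in force throughout. It implies that $0\le L\le C$ and that $L(c,\cdot)$ is $C$-Lipschitz. In particular, $\mathrm{Reg}_T\le CT$ for every algorithm.

### 2.1 Beyond Degradation: Structure of the Noise Profile

Ordered additive degradation means that $N(c)\overset d=N(c')+\xi_{c,c'}$ for all $c\le c'$, with an independent mean-zero increment. In KJY's known-profile setting, the laws of these increments are given. We separate the knowledge from the ordering.

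**Assumption 2 (Known profile).** $N(c)\overset d=N_0+\xi_c$, where $N_0$ and $\xi_c$ are independent and have mean zero. The law of $N_0$ does not depend on $c$ and may be unknown. The law of every $\xi_c$ is known.

No relation between the laws of the different $\xi_c$ is required. KJY's setting is the special case $N_0=N(1)$ and $\xi_c=\xi_{c,1}$.

**Assumption 3 (Monotone loss).** For every $\nu\in\mathcal V$, the prediction loss $L(c,\nu)-\lambda c$ is nonincreasing in $c$.

Assumption 3 is used only in Sections 4 and 5. Since $\ell(y,\cdot)$ is convex, it holds whenever $N(c)$ decreases in the convex order. This includes additive degradation. It also includes $N(c)=s(c)Z$ with $s\ge0$ nonincreasing, and the average of $k(c)$ i.i.d. errors with $k$ nondecreasing. For Rademacher errors, the last two families violate additive degradation, because a two-point law is not a convolution of two nondegenerate laws.

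Under Assumption 2, put $W=X+N_0$ and $\phi_c=\phi_{\xi_c}$. By Jensen's inequality, $N_0$ and $\xi_c$ inherit the sub-Gaussian bound of $N(c)$. The laws of $W$ and of each $\widehat X(c)$ therefore lie in

$$\mathcal P=\Big\{P:\ \textstyle\int e^{u^\top x}P(dx)\le e^{B\|u\|+R^2\|u\|^2}\text{ for all }u\in\mathbb R^d\Big\}.$$

The vector $\beta=\mathbb E[(Y-\frac12)\widehat X(c)]$ does not depend on $c$.

**Proposition 1 (Fourier form of the loss).** *Let $\Lambda(d\omega)=d\omega/(\omega\sinh\pi\omega)$ on $(0,\infty)$. Under Assumption 2,*

$$L(c,\nu)=\log2+\lambda c-\nu^\top\beta+\int\big(1-\operatorname{Re}(\phi_c\phi_W)(\omega\nu)\big)\,\Lambda(d\omega).\tag{1}$$

*Proof.* We have $\ell(y,z)=\varphi(z)-(y-\frac12)z$ with $\varphi(z)=\log(2\cosh(z/2))$. The function $\varphi''=\mu'$ is the logistic density, whose characteristic function is $\pi\omega/\sinh\pi\omega$. Fourier inversion gives $\varphi''(z)=\int\omega^2\cos(\omega z)\Lambda(d\omega)$. Integrating twice gives $\varphi(z)=\log2+\int(1-\cos\omega z)\Lambda(d\omega)$. Now take expectations. ∎

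We will also use $\int\omega^2\Lambda(d\omega)=\varphi''(0)=1/4$.

## 3 Online Logistic Regression with an Arbitrary Known Profile

By (1), all payments depend on the same unknown function $\phi_W$, and payment $c$ observes it through the filter $\phi_c$. We first show that near any frequency, a bounded number of filters control all the others. This yields a loss estimator, which we then use for elimination.

### 3.1 A Few Payments Dominate the Rest

**Proposition 2 (Domination).** *Let $(f_c)_{c\in\mathcal C}$ be a finite family of entire functions on $\mathbb C^d$, none identically zero. Let $\sigma$ be the uniform probability measure on a sphere $\{z\in\mathbb C^d:\|z-u\|=2\rho\}$. There is a set $\mathcal D\subseteq\mathcal C$ with $|\mathcal D|\le16^d+1$ such that, for every entire $g$, every $c\in\mathcal C$ and every $z$ with $\|z-u\|\le\rho$,*

$$|f_c(z)g(z)|\le4^d\sum_{b\in\mathcal D}\|f_bg\|_{L^2(\sigma)}.$$

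*Proof sketch.* We choose $\mathcal D$ greedily to raise the integral of $\max_{b\in\mathcal D}\log|f_b|$. Subharmonicity carries the resulting comparison from the sphere to the inner ball. See Appendix B. ∎

The size of $\mathcal D$ depends neither on $|\mathcal C|$ nor on how small the filters are. This is why no logarithm of $T$ appears below.

**Proposition 3 (Uniform estimation).** *Suppose Assumption 2 holds, and let $\Gamma=C^dd^{d/4}$ for a suitable $C$. Fix a nonempty finite set $\mathcal C\subset[0,1]$, an integer $n\ge1$ and $x\ge1$. There are a schedule of $n$ payments from $\mathcal C$ and an estimator $\widehat L$ based on these rounds such that*

$$\mathbb P\Big(\sup_{c\in\mathcal C,\,\nu\in\mathcal V}|\widehat L(c,\nu)-L(c,\nu)|>\Gamma\sqrt{x/n}\Big)\le2e^{-x}.$$

*Proof sketch.* We apply Proposition 2 around each frequency $u\in2\mathbb Z^d$. Its dominating payments receive a share of the rounds proportional to $e^{-\|u\|/S}$, and these weights sum to at most $C^dd^{d/2}$. We then fit a law in $\mathcal P$ to the data and insert it into (1). See Appendix C. ∎

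### 3.2 Frequency-Design Elimination Algorithm

Let $\mathsf W_1$ be the Wasserstein distance. We have $|L(c,\nu)-L(c',\nu)|\le\lambda|c-c'|+S\,\mathsf W_1(\xi_c,\xi_{c'})$. Laws on $\mathbb R^d$ with uniformly bounded second moments form a totally bounded set for $\mathsf W_1$. The known profile thus determines a finite set $\mathcal A_0\subset[0,1]\times\mathcal V$ with $\min_{\mathcal A_0}L\le L^\star+1/T$ in every instance. Its size plays no role.

**Algorithm 1.** For $j=0,1,2,\dots$, until round $T$:

1. Set $n_j=2^j$, $x_j=1+\log(T/n_j)$ and $\epsilon_j=\Gamma\sqrt{x_j/n_j}$.
2. Run the schedule of Proposition 3 with parameters $(n_j,x_j)$ on the payments that occur in $\mathcal A_j$. With payment $c$, use any $\nu$ such that $(c,\nu)\in\mathcal A_j$.
3. Set $\mathcal A_{j+1}=\{(c,\nu)\in\mathcal A_j:\widehat L(c,\nu)\le\min_{\mathcal A_j}\widehat L+2\epsilon_j\}$.

**Theorem 4 (Regret bound of Algorithm 1).** *Under Assumptions 1 and 2, for all $d,T\ge1$,*

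$$\mathrm{Reg}_T\le C^d\,d^{d/4}\sqrt T.$$

*Proof sketch.* Batch $j$ uses only pairs that passed the previous test, so it costs $O(n_j\epsilon_{j-1})$. The choice of $x_j$ makes the expected cost of a failure in that batch of the same order. See Appendix D. ∎

The unusual dependence on $d$ cannot be avoided.

**Theorem 5 (Minimax lower bound).** *Let $S=B=\lambda=1$, $R=3$, $d\ge3$ and $T\ge2$. There is a known profile with $N_0=0$ and with $\operatorname{Cov}N(c)$ independent of $c$, on which every randomized algorithm satisfies*

$$\mathrm{Reg}_T\ge C^{-d}\min\{T,\ d^{d/4}\sqrt T\}$$

*for some $D_X$ obeying Assumption 1. If $d\ge3+\log T$, the same statement holds with the bound $Te^{-C\sqrt{\log T}}$.*

The proof is in Appendix H. Theorems 4 and 5 together give the following.

**Corollary 6.** *For the parameters of Theorem 5, the minimax regret for the worst known profile is $\min\{T,d^{d/4}\sqrt T\}$ up to a factor $e^{O(d)}$. In particular, if $d\sim\alpha\log T/\log\log T$ with $\alpha>0$, it equals*

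$$T^{\min\{1,\ 1/2+\alpha/4\}+o(1)}.$$

*Both statements remain true if only profiles with nonincreasing covariance are allowed.*

The second bound of Theorem 5 is also sharp up to the constant in the exponent, for $d\le T^{1-\delta}$ with fixed $\delta>0$.

**Proposition 7 (High dimension).** *Under Assumptions 1 and 2, if $d\le T$, some algorithm has $\mathrm{Reg}_T\le CT\exp(-\sqrt{\log(T/d)}/C)$.*

The proof is in Appendix D.

## 4 Online Logistic Regression with Monotone Loss

Covariance ordering does not prevent superexponential dependence on $d$. Monotone loss does, because it forces nearby near-optimal payments to have similar predictors.

### 4.1 Curvature and Chained Estimation

Let $\|v\|_c^2=\mathbb E(v^\top\widehat X(c))^2$. Let $\kappa\ge1$ be a known number such that

$$\|\nu-\nu^\star(c)\|_c^2\le\kappa\big(L(c,\nu)-L^\star(c)+T^{-2}\big)\qquad\text{for all }c\in[0,1],\ \nu\in\mathcal V.\tag{2}$$

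This is not an additional assumption, by part (a) of the next lemma, which is proved in Appendix E.

**Lemma 8 (Curvature and refitting).**

*(a) Inequality (2) always holds with $\kappa=e^{C\sqrt\tau}$. If $\mathbb EXX^\top\succeq s^2I$ with $s>0$, it holds with $\kappa$ depending only on $s,S,B,R$.*

*(b) Let $\widehat\nu$ minimize the empirical loss of $n\le T$ observations at payment $c$ over a minimal $T^{-2}$-net of $\mathcal V$. With probability at least $1-T^{-3}$, we have $L(c,\widehat\nu)-L^\star(c)\le C\kappa d\tau^2/n$.*

Let $K\le T$ be a power of two, and consider the grid $\{k/K:k\in[K]\}$. Write $L_K^\star$ for the minimum of $L^\star(c)$ on this grid. Under Assumption 3, rounding a payment up gives $L_K^\star\le L^\star+\lambda/K$. Put $C_1=12+\lambda$.

**Proposition 9 (Chained estimation).** *Suppose Assumptions 2 and 3 hold and $1/(2T)\le\epsilon\le1$. Let $\mathcal A$ be a nonempty set of grid payments, with given predictors satisfying $L(c,\nu_c)\le L_K^\star+(C_1+1)\epsilon$ for $c\in\mathcal A$. With probability at least $1-T^{-2}$, all the values $L(c,\nu_c)$ can be estimated to within $\epsilon$ from at most*

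$$C\kappa\tau^6\big(K/\epsilon+1/\epsilon^2\big)$$

*rounds, each of which plays a pair $(b,\nu_b)$ with $b\in\mathcal A$.*

*Proof sketch.* Each dyadic interval of payments is assigned the predictor of its cheapest member. At a fixed frequency and predictor, the payment with the largest filter determines the other payments without amplifying errors. Changing from an interval's predictor to that of its parent has small variance by (2). We alternate these two moves. See Appendix F. ∎

For comparison, estimating each payment separately takes about $K/\epsilon^2$ rounds.

### 4.2 Chained Grid Elimination Algorithm

**Algorithm 2.** Start with all grid payments active and $\nu_c=0$. For $j=0,1,2,\dots$, until round $T$, set $\epsilon_j=2^{-j}$ and do the following.

1. Play each active pair $(c,\nu_c)$ for $\lceil C\kappa d\tau^2/\epsilon_j\rceil$ rounds. Then refit $\nu_c$ as in Lemma 8(b).
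2. Compute estimates $\widehat L(c)$ of $L(c,\nu_c)$ by Proposition 9 with $\epsilon=\epsilon_j$.
3. Eliminate every $c$ with $\widehat L(c)>\min_b\widehat L(b)+3\epsilon_j$.

**Theorem 10 (Regret bound of Algorithm 2).** *Under Assumptions 1, 2 and 3, a suitable choice of $K$ gives*

$$\mathrm{Reg}_T\le C\sqrt{\kappa dT}\,\tau^{7/2}.$$

*Hence $\mathrm{Reg}_T\le\sqrt{dT}\,e^{C\sqrt\tau}$ always. If $\mathbb EXX^\top\succeq s^2I$ for a known constant $s>0$, then $\mathrm{Reg}_T=\widetilde O(\sqrt{dT})$.*

The proof is in Appendix G.

## 5 Extension to Unknown Noise Profile

We now drop Assumption 2, so the learner knows nothing about the noise laws beyond Assumptions 1 and 3.

**Theorem 11 (Regret with an unknown profile).** *Under Assumptions 1 and 3, some algorithm satisfies*

$$\mathrm{Reg}_T\le C\min\Big\{d^{1/3}T^{2/3},\ \ T^{2/3}\tau^{1/3}+\sqrt{\kappa dT}\,\tau^{3/2}\Big\}.$$

*Proof sketch.* For the first bound, we run KJY's lower-confidence-bound algorithm with the confidence levels of MOSS (Audibert and Bubeck, 2009). For the second, we run Algorithm 2 and evaluate each payment from its own observations. See Appendix G. ∎

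For fixed $d$, the first bound matches KJY's $\Omega(T^{2/3})$ lower bound up to a constant. The second is polynomially smaller than $d^{1/3}T^{2/3}$ whenever $T^\delta\le d\le T^{1-\delta}$ for a fixed $\delta>0$.

## 6 Conclusion

Knowledge of the noise profile alone gives $\sqrt T$ regret. What an ordering buys is a better dependence on the dimension. With no ordering, or with covariance ordering only, the factor in front of $\sqrt T$ is $d^{d/4}$ up to $e^{O(d)}$. With monotone loss it is at most $\sqrt d\,T^{o(1)}$.

Three questions remain open. Algorithm 1 is not claimed to be computationally efficient. We do not know whether $\kappa$ can be removed from Theorem 10; KJY's bound under additive degradation has no such factor. Finally, we do not claim that the dependence on $d$ in Theorems 10 and 11 is optimal.

# Appendix

## A Related Work

**Paid information.** The model is due to KJY, following Merlis et al. (2026) and van der Hoeven et al. (2023). Discretizing the payment by one-sided Lipschitzness is taken from the first two papers. KJY derive Assumption 3 from additive degradation, and their unknown-profile upper bound uses degradation only through it. Their known-profile algorithm needs degradation itself.

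**Deconvolution.** Fourier estimators and oscillating perturbations are classical (Fan, 1991). Zeros of the noise characteristic function have been handled with several channels (Casey and Walnut, 1994) and with complex arguments (Belomestny and Goldenshluger, 2019). Polyanskiy et al. (2017) use complex analysis to bound a statistical modulus of continuity. Our problem additionally requires choosing a few channels from an arbitrary family, with an error bound that is uniform over families.

**Bandits and estimation.** Elimination with a design on the active set is standard (Lattimore and Szepesvári, 2020). Our confidence levels follow Audibert and Bubeck (2009) and Auer and Ortner (2010). Proposition 9 uses the telescoping idea of algorithmic chaining (Cesa-Bianchi et al., 2017) and multilevel Monte Carlo (Giles, 2008). Lemma 8(b) is the usual fast rate under a Bernstein condition (Bartlett and Mendelson, 2006). The lower bound hides a non-Gaussian direction, as in Diakonikolas et al. (2017), and ends with the averaging argument of Auer et al. (2002).

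## B Proof of Proposition 2

We use the following classical facts. If $f\not\equiv0$ is entire on $\mathbb C^d$, then $\log|f|$ is subharmonic on $\mathbb R^{2d}$. It is therefore integrable on every sphere, and inside the sphere it is at most its Poisson integral (Hayman and Kennedy, 1976).

On the unit ball of $\mathbb R^{2d}$, the Poisson kernel with respect to the uniform probability measure is $(1-\|x\|^2)/\|x-\zeta\|^{2d}$. Put $H=4^d$. For $\|z-u\|\le\rho$, the kernel $P_z$ of our sphere thus satisfies $H^{-1}\le P_z\le H$ and $\int P_z\,d\sigma=1$.

Let $h_c=\log|f_c|$, and choose $b_0$ to maximize $\int h_c\,d\sigma$. Given $b_0,\dots,b_k$, put

$$M_k=\max_{i\le k}h_{b_i},\qquad D_k=\max_{c\in\mathcal C}\int(h_c-M_k)_+\,d\sigma,$$

and let $b_{k+1}$ attain $D_k$. The sequence $D_k$ is nonincreasing, and $\int(M_{k+1}-M_k)\,d\sigma=D_k$.

Take $k=H^2$ and $\mathcal D=\{b_0,\dots,b_k\}$. For every $c$, the choice of $b_0$ gives

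$$\int(M_k-h_c)_+\,d\sigma\ge\int(M_k-h_{b_0})\,d\sigma=\sum_{i<k}D_i\ge H^2D_k.$$

Splitting $h_c-M_k$ into its positive and negative parts, we get

$$\int P_z\,(h_c-M_k)\,d\sigma\le HD_k-H^{-1}H^2D_k=0.$$

We may assume $g\not\equiv0$. Subharmonicity, the last display and Jensen's inequality give

$$\log|f_cg|(z)\le\int P_z\,(h_c+\log|g|)\,d\sigma\le\int P_z\log\max_{b\in\mathcal D}|f_bg|\,d\sigma\le\log\int P_z\max_{b\in\mathcal D}|f_bg|\,d\sigma.$$

The last integral is at most $H\sum_{b\in\mathcal D}\|f_bg\|_{L^2(\sigma)}$. ∎

## C Proof of Proposition 3

The proof uses Lemmas 12 and 13 from Section C.1.

**Design.** Every point of $\mathbb R^d$ is within $\sqrt d$ of $2\mathbb Z^d$. For $u\in2\mathbb Z^d$, apply Proposition 2 to $(\phi_c)_{c\in\mathcal C}$ with centre $u$ and $\rho=\sqrt d$. Call the resulting measure $\sigma_u$ and the resulting set $\mathcal D_u$. Put $J=16^d+1$, $w_u=e^{-\|u\|/S}$ and $Z=\sum_uw_u$. Comparison with an integral gives

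$$Z\le e^{\sqrt d/S}\int_{\mathbb R^d}e^{-\|y\|/S}dy=e^{\sqrt d/S}S^d\,d!\operatorname{vol}\{\|y\|\le1\}\le C^dd^{d/2},$$

since the unit ball has volume at most $(2\pi e/d)^{d/2}$.

For each $u$ and each $b\in\mathcal D_u$, pay $b$ for $n_u=\lfloor nw_u/(2JZ)\rfloor$ rounds. This takes at most $n/2$ rounds. Spend the remaining rounds on any one payment in $\mathcal C$.

**Stability.** For $P\in\mathcal P$, let $g=\phi_P-\phi_W$ and

$$\mathcal E(P)=\sup_u\max_{b\in\mathcal D_u}w_u\|\phi_bg\|_{L^2(\sigma_u)}.$$

Fix $c\in\mathcal C$ and $\nu\in\mathcal V$. For real $\omega>0$, a lattice point $u$ nearest to $\omega\nu$ has $1/w_u\le e^{\omega+\sqrt d/S}$. Proposition 2 then gives $|(\phi_cg)(\omega\nu)|\le C^de^\omega\mathcal E(P)$. Moreover, $\int_{1/S}^\infty e^\omega\Lambda(d\omega)\le C$.

For complex $|z|\le1/S$, Proposition 2 at $u=0$ gives $|(\phi_cg)(z\nu)|\le C^d\mathcal E(P)$. Lemma 13 therefore handles the range $\omega\le1/S$. Together,

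$$\int|\operatorname{Re}(\phi_cg)(\omega\nu)|\,\Lambda(d\omega)\le C^d\mathcal E(P).\tag{3}$$

**Estimation.** An observation at payment $b$ gives the random element $V:z\mapsto e^{iz^\top\widehat X}$ of $L^2(\sigma_u)$. Its mean is $\phi_b\phi_W$. Since $\|\operatorname{Im}z\|\le2\sqrt d$ on the sphere,

$$\mathbb E\|V\|_{L^2(\sigma_u)}^2\le e^{4B\sqrt d+16R^2d}\le C^d.$$

Let $\widehat V_{u,b}$ be the estimate of Lemma 12 from the $n_u$ observations, with confidence parameter $x_u=x+\log(JZ/w_u)$. The failure probabilities sum to at most $e^{-x}$. We have $n_u+1\ge nw_u/(2JZ)$ and $w_ux_u\le x+\log(JZ)+1\le C^dx$. So outside the failure event, for all $u$ and $b\in\mathcal D_u$,

$$w_u\|\widehat V_{u,b}-\phi_b\phi_W\|_{L^2(\sigma_u)}\le C^d\sqrt{JZw_ux_u/n}\le C^dd^{d/4}\sqrt{x/n}=:\eta.$$

Choose $\widehat P\in\mathcal P$ that minimizes $\sup_{u,b}w_u\|\widehat V_{u,b}-\phi_b\phi_P\|_{L^2(\sigma_u)}$ to within $\eta$. The arrays $(w_u\phi_b\phi_P)_{u,b}$ vanish as $\|u\|\to\infty$, so they lie in a separable space. A countable subset of $\mathcal P$ therefore suffices, and the choice is measurable. By the triangle inequality, $\mathcal E(\widehat P)\le3\eta$.

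On the remaining rounds, apply Lemma 12 to $(Y-\frac12)\widehat X$. This gives $\|\widehat\beta-\beta\|\le C\sqrt{dx/n}$, except with probability $e^{-x}$. Define $\widehat L$ by (1), with $\phi_{\widehat P}$ and $\widehat\beta$ in place of $\phi_W$ and $\beta$. The claim follows from (3). ∎

### C.1 Supporting Lemmas

**Lemma 12 (Median of means; see Hsu and Sabato, 2016).** *Let $V_1,\dots,V_n$, with $n\ge0$, be i.i.d. in a separable Hilbert space, and suppose $\mathbb E\|V\|^2\le v^2$. For each $x\ge1$ there is an estimate $\widehat V$ such that $\|\widehat V-\mathbb EV\|\le Cv\sqrt{x/(n+1)}$ with probability at least $1-e^{-x}$.*

*Proof.* Let $k=\lceil8x\rceil$. If $n<k$, take $\widehat V=0$. Otherwise, form $k$ block means of $\lfloor n/k\rfloor$ observations each. By Chebyshev's inequality, each is within $\rho=2v/\sqrt{\lfloor n/k\rfloor}$ of $\mathbb EV$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-k/8}$. On this event, some block mean is within $2\rho$ of more than half of the block means. Any such block mean is within $3\rho$ of $\mathbb EV$, and we output one. ∎

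**Lemma 13 (Low frequencies).** *Let $g=\phi_P-\phi_W$ with $P\in\mathcal P$. If $|(\phi_cg)(z\nu)|\le M$ for all complex $|z|\le t$, then $\int_0^t|\operatorname{Re}(\phi_cg)(\omega\nu)|\,\Lambda(d\omega)\le M/(4t^2)$.*

*Proof.* The entire function $G(z)=\frac12[(\phi_cg)(z\nu)+(\phi_cg)(-z\nu)]$ is even and vanishes at $0$. On the real line it equals $\operatorname{Re}(\phi_cg)(z\nu)$. The maximum principle for $G(z)/z^2$ gives $|G(\omega)|\le M\omega^2/t^2$ for $|\omega|\le t$. Now use $\int\omega^2\,d\Lambda=1/4$. ∎

## D Proofs of Theorem 4 and Proposition 7

**Proof of Theorem 4.** Every batch that starts has $n_j\le T$. Call batch $j$ *accurate* if $|\widehat L-L|\le\epsilon_j$ on $\mathcal A_j$. Given the past, this fails with probability at most $2e^{-x_j}\le n_j/T$.

Measure gaps relative to $\min_{\mathcal A_0}L$, and put $\epsilon_{-1}=C$. If batches $0,\dots,j-1$ are accurate, a minimizer over $\mathcal A_0$ is still in $\mathcal A_j$. In that case every pair in $\mathcal A_j$ has gap at most $4\epsilon_{j-1}$.

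The active sets are nested. So if $j$ is the first inaccurate batch, all later rounds also have gap at most $4\epsilon_{j-1}$. Hence

$$\mathrm{Reg}_T\le1+\sum_{j:\,n_j\le T}\Big(n_j+T\cdot\frac{n_j}T\Big)4\epsilon_{j-1}\le C+C\Gamma\sum_{j:\,2^j\le T}\sqrt{2^j\big(1+\log(T/2^j)\big)}.$$

Indexing backward from the largest $j$, the last sum is at most $\sqrt T\sum_{i\ge0}2^{-i/2}\sqrt{i+2}\le C\sqrt T$. ∎

**Proof of Proposition 7.** Let $r=\sqrt{\log(T/d)}/C'$ with $C'$ large. If $r<1$, the bound $CT$ suffices, so assume $r\ge1$. Pay a fixed $b$ for $\lceil Te^{-r}\rceil$ rounds. Let $\sigma$ be the uniform probability measure on the circle $|z|=2r$.

For each $\nu$ in a minimal $e^{-r}$-net of $\mathcal V$, estimate $z\mapsto(\phi_b\phi_W)(z\nu)$ in $L^2(\sigma)$ by Lemma 12, with $x=Cdr$. Estimate $\beta$ by the same lemma with $x=r$. Except with probability $2e^{-r}$, all errors are at most $\eta=e^{Cr^2}\sqrt{d/T}$.

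Fit $\widehat P\in\mathcal P$ to these estimates as in Appendix C, and let $g=\phi_{\widehat P}-\phi_W$. Then $z\mapsto(\phi_bg)(z\nu)$ has $L^2(\sigma)$ norm at most $3\eta$ for every $\nu$ in the net.

The subharmonic function $h(z)=\log|\phi_b(z\nu)|$ has $h(0)=0$ and is at most $Cr^2$ on the circle. Thus $\int h_-\,d\sigma\le\int h_+\,d\sigma\le Cr^2$. For $|z|\le r$ the Poisson kernel is at most $3$, so

$$\log|g(z\nu)|\le\int P_z(\zeta)\log|(\phi_bg)(\zeta\nu)|\,\sigma(d\zeta)+3\int h_-\,d\sigma\le\log(9\eta)+Cr^2.$$

For every payment $c$, we also have $|\phi_c(z\nu)|\le e^{Cr^2}$ on this disc. By Lemma 13, frequencies below $r$ contribute at most $e^{Cr^2}\eta$ to the plug-in error in (1). Frequencies above $r$ contribute at most $2\Lambda([r,\infty))\le Ce^{-r}$.

For large $C'$, the total error is at most $Ce^{-r}$. Commit to the pair with the smallest estimated loss, among the payments of $\mathcal A_0$ and the predictors of the net. The regret is at most $CTe^{-r}$. ∎

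## E Proof of Lemma 8

**(a)** Let $v=\nu-\nu^\star(c)$ and $M=\max\{|\nu^\top\widehat X(c)|,|\nu^\star(c)^\top\widehat X(c)|\}$. First-order optimality, Taylor's formula and $\mu'(z)\ge e^{-|z|}/4$ give

$$L(c,\nu)-L^\star(c)\ge\tfrac18\,\mathbb E\big[e^{-M}(v^\top\widehat X(c))^2\big].$$

Split according to whether $M\le a$. The Cauchy–Schwarz inequality and sub-Gaussian tails give

$$\|v\|_c^2\le8e^a\big(L(c,\nu)-L^\star(c)\big)+C\|v\|^2e^{-a^2/C}.$$

Taking $a=C\sqrt\tau$ proves the first claim. For the second, note that $\|v\|_c^2\ge s^2\|v\|^2$. A large constant $a$ then makes the last term at most $\frac12\|v\|_c^2$.

**(b)** Let $D_\nu=\ell(Y,\nu^\top\widehat X(c))-\ell(Y,\nu^\star(c)^\top\widehat X(c))$. Then $|D_\nu|\le|v^\top\widehat X(c)|$. For $|t|\le1/\tau$, splitting at $|D_\nu|=C\sqrt\tau$ and using (2) gives

$$\mathbb E\big[D_\nu^2e^{|tD_\nu|}\big]\le C\,\mathbb ED_\nu^2+T^{-2}\le C'\kappa(\mathbb ED_\nu+T^{-2}),\qquad C'\ge1.$$

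Take $|t|=1/(C'\kappa\tau)$. Since $e^y\le1+y+\frac12y^2e^{|y|}$, we obtain

$$\log\mathbb Ee^{t(D_\nu-\mathbb ED_\nu)}\le\tfrac12|t|(\mathbb ED_\nu+T^{-2}).$$

The net has at most $e^{Cd\tau}$ points. By Chernoff's bound, with probability at least $1-T^{-3}$, the empirical means satisfy

$$|\overline D_\nu-\mathbb ED_\nu|\le\tfrac12\mathbb ED_\nu+C\kappa d\tau^2/n$$

at every point of the net. Some net point $\nu_0$ has $\mathbb ED_{\nu_0}\le CT^{-2}$, and $\overline D_{\widehat\nu}\le\overline D_{\nu_0}$. The claim follows. ∎

## F Proof of Proposition 9

**Nearby predictors are close.** Consider the dyadic intervals $I=(k2^{-h},(k+1)2^{-h}]\subseteq(0,1]$ that have length at least $1/K$ and meet $\mathcal A$. Let $c_I=\min(\mathcal A\cap I)$ and $\nu_I=\nu_{c_I}$. Write $I^+$ for the parent of $I$. For the root, set $\nu_{I^+}=0$.

For $b\in\mathcal A\cap I$, Assumption 3 gives

$$L(b,\nu_I)\le L(c_I,\nu_I)+\lambda|I|\le L^\star(b)+C(\epsilon+|I|).$$

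If $I$ is not the root, the same bound holds for $\nu_{I^+}$. By (2) and the triangle inequality,

$$\|\nu_I-\nu_{I^+}\|_b^2\le C\kappa(\epsilon+|I|)\qquad\text{for all }b\in\mathcal A\cap I.\tag{4}$$

For the root, (4) holds because its left side is at most $C$.

**A telescoping identity.** Fix $\omega>0$, and write $\psi(b,\nu)=\mathbb Ee^{i\omega\nu^\top\widehat X(b)}=(\phi_b\phi_W)(\omega\nu)$. Let $b_I=b_I(\omega)$ be the smallest maximizer of $|\phi_b(\omega\nu_I)|$ over $b\in\mathcal A\cap I$. Put

$$\delta_I(\omega)=\psi(b_I,\nu_I)-\psi(b_I,\nu_{I^+}).$$

With the convention $0/0=0$, every $b\in\mathcal A\cap I$ satisfies

$$\psi(b,\nu_I)=\frac{\phi_b(\omega\nu_I)}{\phi_{b_I}(\omega\nu_I)}\Big(\delta_I(\omega)+\psi(b_I,\nu_{I^+})\Big).$$

The ratio is known and has modulus at most $1$. Since $b_I\in\mathcal A\cap I^+$, we can iterate this identity. We start at the leaf containing $c$, where $\nu_I=\nu_c$, and stop after the root, using $\psi(\cdot,0)=1$. The result is

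$$\psi(c,\nu_c)=\rho_c(\omega)+\sum_{I\ni c}\rho_{c,I}(\omega)\,\delta_I(\omega),\tag{5}$$

with known coefficients of modulus at most $1$.

**Sampling.** The integrand in (1) is at most $C\omega^2$. So for $\omega_0=\epsilon/C$, frequencies below $\omega_0$ contribute at most $\epsilon/3$, and we discard them. By Lemma 12, $C\tau/\epsilon^2$ rounds at any active payment estimate all the scalars $\nu_c^\top\beta$ to within $\epsilon/3$.

By (5), the only other unknown terms in (1) are

$$m_{c,I}=\int_{\omega_0}^\infty\operatorname{Re}\big(\rho_{c,I}(\omega)\delta_I(\omega)\big)\,\Lambda(d\omega),\qquad c\in\mathcal A\cap I.$$

Let $A=\int_{\omega_0}^\infty d\omega/\sinh\pi\omega\le C\tau$. In a round assigned to $I$, draw a fresh $\omega$ from the density $1/(A\sinh\pi\omega)$ on $(\omega_0,\infty)$, and pay $b_I(\omega)$. For each $c\in\mathcal A\cap I$, the variable

$$\frac A\omega\operatorname{Re}\Big[\rho_{c,I}(\omega)\big(e^{i\omega\nu_I^\top\widehat X}-e^{i\omega\nu_{I^+}^\top\widehat X}\big)\Big]$$

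has mean $m_{c,I}$. Its modulus is at most $A|(\nu_I-\nu_{I^+})^\top\widehat X|$. By (4), its second moment is at most $C\tau^2\kappa(\epsilon+|I|)$.

Assign $\lceil C\kappa\tau^5(\epsilon+|I|)/\epsilon^2\rceil$ rounds to $I$. Lemma 12 with $x=C\tau$ estimates each $m_{c,I}$ to within $\epsilon/(3(1+\log_2K))$. Each $c$ lies in $1+\log_2K$ intervals, so the total error is at most $\epsilon$. A union bound over the $O(K\tau)$ estimates gives failure probability at most $T^{-2}$.

Finally, $\sum_I(\epsilon+|I|)\le2K\epsilon+1+\log_2K$, which gives the stated number of rounds. ∎

## G Proofs of Theorems 10 and 11

**Proof of Theorem 10.** Phase $j$ takes at least $2^j$ rounds. Thus at most $C\tau$ phases start, and each has $\epsilon_j\ge1/(2T)$.

Fix a best grid payment $c^\star$. As long as no estimate has failed, we claim that at the start of phase $j$, the payment $c^\star$ is active and

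$$L(c,\nu_c)\le L_K^\star+C_1\epsilon_j\qquad\text{for every active }c.$$

This holds for $j=0$, because $L(c,0)\le\log2+\lambda$. Suppose it holds for $j$. After step 1, Lemma 8(b) gives

$$L(c,\nu_c)\le L^\star(c)+\epsilon_j\le L_K^\star+(C_1+1)\epsilon_j,$$

so Proposition 9 applies. Then $\widehat L(c^\star)\le L_K^\star+2\epsilon_j$, while every estimate is at least $L_K^\star-\epsilon_j$. Hence $c^\star$ survives. Every survivor satisfies

$$L(c,\nu_c)\le\widehat L(c^\star)+4\epsilon_j\le L_K^\star+12\epsilon_{j+1},$$

which proves the claim.

Failures have total probability at most $C\tau/T^2$, so they add at most $C$ to the regret. Otherwise, each round of phase $j$ costs at most $C\epsilon_j$ relative to $L_K^\star$. The phase has at most $C\kappa\tau^6(dK/\epsilon_j+\epsilon_j^{-2})$ rounds.

A phase with $\epsilon_j\ge1/K$ therefore costs at most $C\kappa\tau^6dK$, and each later round costs at most $C/K$. Adding the discretization error gives

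$$\mathrm{Reg}_T\le C\big(T/K+\kappa dK\tau^7\big).$$

Let $K$ be the largest power of two not exceeding $\sqrt{T/(\kappa d\tau^7)}$. If this quantity is below $1$, the bound $CT$ suffices. ∎

**Proof of Theorem 11.** Both bounds are known in advance, so it suffices to attain each one separately.

*Second bound.* In step 2 of Algorithm 2, play each active pair for $\lceil C\tau/\epsilon_j^2\rceil$ rounds and apply Lemma 12 to its observed losses. Lemma 8 does not use Assumption 2, so the induction above is unchanged. Phase $j$ now costs at most $CK(\kappa d\tau^2+\tau/\epsilon_j)$. Hence

$$\mathrm{Reg}_T\le C\big(T/K+\kappa dK\tau^3+K^2\tau\big).$$

Let $K$ be the largest power of two not exceeding $\min\{(T/\tau)^{1/3},\sqrt{T/(\kappa d\tau^3)}\}$. If this minimum is below $1$, use the bound $CT$.

*First bound.* We may assume $d\le T$. Let $K=\lceil(T/d)^{1/3}\rceil$ and $M=T/K$. Attach an infinite i.i.d. stream of observations to each payment $k/K$, $k\in[K]$. Let $\widehat L_{k,m}$ be the empirical loss of its first $m$ observations, including the payment term. Put $Z_{k,m}=\sup_{\nu\in\mathcal V}|\widehat L_{k,m}(\nu)-L(k/K,\nu)|$. Proposition 3 of KJY states that, under Assumption 1,

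$$\mathbb P\big(Z_{k,m}>C_0\sqrt{(d+x)/m}\big)\le e^{-x}\qquad\text{for all }x>0.\tag{6}$$

Below, $m$ ranges over powers of two. Set $\gamma_m=C_0\sqrt{(d+\log_+(M/m))/m}$. Play each payment once. Afterwards, play the pair $(k/K,\nu)$ that minimizes $\widehat L_{k,m}(\nu)-\gamma_m$, where $m$ is the largest power of two not exceeding the current count of $k$.

Let $k^\star$ be a best grid index and $U=\sup_m(Z_{k^\star,m}-\gamma_m)_+$. A round played at $(k,m)$ costs at most $U+\gamma_m+Z_{k,m}$ relative to $L_K^\star$. There are at most $m$ such rounds. We bound three contributions using (6).

- We have $\mathbb EU\le C\sum_mm^{-1/2}\min\{1,m/M\}\le C/\sqrt M$. So $U$ contributes at most $C\sqrt{KT}$.
- The other terms with $m\le M$ contribute at most $\sum_k\sum_{m\le M}m(\gamma_m+\mathbb EZ_{k,m})\le CK\sqrt{dM}$.
- For $m>M$, put $\eta=2C_0\sqrt{d/M}$. Then $\gamma_m\le\eta$ and $\mathbb E(Z_{k,m}-\eta)_+\le Cm^{-1/2}e^{-m/M}$. These terms contribute at most $2\eta T+CK\sqrt M$.

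Altogether, $\mathrm{Reg}_T\le C(\sqrt{dKT}+K+T/K)\le Cd^{1/3}T^{2/3}$. ∎

## H Proof of the Lower Bound

We prove the following statement. For every integer $2\le m\le d-1$ and every real $8\le q\le8\sqrt m$, some profile of the kind described in Theorem 5 forces

$$\mathrm{Reg}_T\ge e^{-Cq\sqrt m}\min\Big\{T,\sqrt{(q/2)^{m-1}T}\Big\}.\tag{7}$$

The first bound of Theorem 5 follows with $m=d-1$ and $q=8\sqrt m$. The second follows with $m=1+\lceil\log_4T\rceil$ and $q=8$.

The idea is to give the feature density a small oscillation in a hidden direction. Only the noise that oscillates in the same direction reveals it, and only that noise benefits from it.

We work in $\mathbb R\times\mathbb R^m$ and set any further coordinates to zero. Let $r=Aq\sqrt m$, where the absolute constant $A\ge3$ is fixed in Section H.3. Until then, no constant depends on $A$.

### H.1 Construction

**Directions.** Take a maximal $1/q$-separated set $y_1,\dots,y_K$ in the ball of radius $1/2$ in $\mathbb R^{m-1}$. By a volume comparison, $K\ge(q/2)^{m-1}\ge4$. The unit vectors $v_k=(y_k,\sqrt{1-\|y_k\|^2})$ have pairwise inner products at least $1/2$. Hence, for $j\ne k$,

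$$1/q\le\|v_j-v_k\|\le1\le\|v_j+v_k\|.$$

Put $\chi_{jk}=\exp(-r^2\|v_j-v_k\|^2/4)$, so that $\chi_{jk}\ge e^{-r^2/4}$. At most $(2i+3)^m$ of the vectors lie within $(i+1)/q$ of $v_j$. Therefore

$$\chi_{jk}\le e^{-A^2m/4}\quad(j\ne k),\qquad\sum_k\chi_{jk}^2\le1+\sum_{i\ge1}(2i+3)^me^{-i^2A^2m/2}\le2.\tag{8}$$

**Oscillating Gaussians.** Let $s_k(x)=\cos(rv_k^\top x)-e^{-r^2/2}$. For $0\le a\le1/4$, let $G_{a,k}$ have density $1+as_k\in[\frac12,\frac32]$ with respect to $\mathcal N(0,I_m)$. This is a symmetric probability law. Its characteristic function is $e^{-\|u\|^2/2}+a\Delta_k(u)$, where

$$\Delta_k(u)=e^{-(\|u\|^2+r^2)/2}\big(\cosh(rv_k^\top u)-1\big)\ge0.$$

By symmetry, its moment generating function is at most $1+\frac32(e^{\|u\|^2/2}-1)\le e^{3\|u\|^2/4}$.

**Features.** Let $\theta^\star=(1,0)$ and $X=(X^0,X')$, with independent components. The variable $X^0$ takes the values $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. In instance $0$, $X'\sim\mathcal N(0,I_m)$. In instance $k\in[K]$, $X'\sim G_{a,k}$. In all instances, $\beta=(\frac14\varphi'(1),0)$.

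**Noises.** Let $(\zeta^0,\zeta^1)$ equal $(0,0)$ with probability $\frac34$, and each of $\pm(1,2)$ and $\pm(2,-1)$ with probability $\frac1{16}$. Noise $j\in[K]$ is

$$\xi^{(j)}=\big(\zeta^0,\ \zeta^1v_j+\eta_j+\eta'_j\big),\qquad\eta_j\sim G_{1/4,j},\qquad\eta'_j\sim\mathcal N\big(0,\varsigma^2(I_m-v_jv_j^\top)\big).$$

Here $(\zeta^0,\zeta^1)$, $\eta_j$ and $\eta_j'$ are independent, and

$$\varsigma^2=\tfrac58+\operatorname{Var}(v_j^\top\eta_j)-1\in[\tfrac18,\tfrac98]$$

does not depend on $j$. Since $\mathbb E\zeta^0\zeta^1=0$, every noise has covariance $\operatorname{diag}(\frac58,(1+\varsigma^2)I_m)$. Its sub-Gaussian variance proxy is at most $5+\frac32+\frac98<9$. So Assumption 1 holds with $R=3$.

**Profile.** A payment in $(2^{-i-1},2^{-i}]$ buys the noise $j\equiv i\pmod K$, and the payment $0$ buys noise $1$. Let $F_k(j,\nu)$ be the prediction loss of noise $j$ and predictor $\nu$ in instance $k$. Every noise is available at arbitrarily small payments, so $L^\star=\min_{j,\nu}F_k(j,\nu)$.

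### H.2 The Baseline Predictor Uses the Direction of the Noise

Consider noise $j$ in instance $0$. The component of $\widehat X$ orthogonal to $(1,0)$ and $(0,v_j)$ is centred. It is independent of $Y$ and the other components jointly. By Jensen's inequality, some optimal predictor therefore has the form $(x,yv_j)$ with $x^2+y^2\le1$. Its loss is

$$f(x,y)=\mathbb E\varphi(xZ+yZ')-\tfrac14\varphi'(1)x,\qquad Z=X^0+\zeta^0,\quad Z'=\zeta^1+v_j^\top(X'+\eta_j).$$

This function does not depend on $j$. Let $(x_*,y_*)$ minimize it on the unit disc, with value $f_*$. We show that $|y_*|\ge1/C$.

The strictly convex function $f(\cdot,0)$ involves none of $m,q,r$. Its derivative at $0$ is negative. Its derivative at $1$ is at least $(\frac38-\frac14)\varphi'(1)>0$, because $Z$ is an integer and $\mathbb P(Z\ne0)\ge\frac38$. Its minimizer is thus an absolute constant $\bar x\in(0,1)$.

Let $p(t)=\varphi'(\bar xt)$. This function is odd, and strictly concave on $[0,\infty)$. Summing over the atoms gives

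$$\partial_yf(\bar x,0)=\mathbb E[p(Z)\zeta^1]=\tfrac1{64}\big(11p(1)-4p(2)-p(3)\big)>0,$$

since $p(2)<2p(1)$ and $p(3)<3p(1)$. This derivative is also an absolute constant.

As $\mathbb E(Z')^2\le4$, both $|\partial_yf|$ and $\partial_y^2f$ are at most $1$. A small fixed step in $y$ from $(\bar x,0)$ stays in the disc and shows that $f_*\le f(\bar x,0)-1/C$. On the other hand, $f_*\ge f(x_*,0)-|y_*|\ge f(\bar x,0)-|y_*|$. Hence $|y_*|\ge1/C$.

### H.3 Only the Matching Noise Gains

Write $\nu=(\nu^0,\nu')$. By (1), $F_k(j,\nu)=F_0(j,\nu)-a\,g_k(j,\nu)$, where

$$g_k(j,\nu)=\int\phi_{X^0}(\omega\nu^0)\,\phi_{\xi^{(j)}}(\omega\nu)\,\Delta_k(\omega\nu')\,\Lambda(d\omega).$$

The characteristic functions of $X^0$ and of $(\zeta^0,\zeta^1)$ take values in $[\frac12,1]$. Those of $\eta_j$ and $\eta_j'$ are positive. So the integrand is nonnegative.

**The matching noise.** Take $j=k$, $\nu=(x_*,y_*v_k)$ and $\omega\in[r/|y_*|,\,r/|y_*|+1]$. The factor from $\eta'_k$ equals $1$, and

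$$\Delta_k(\omega\nu')\ge\tfrac12e^{-1/2}-e^{-r^2}\ge\tfrac14.$$

The factor from $\eta_k$ is then at least $\frac1{16}$, so the integrand is at least $2^{-8}$. The density of $\Lambda$ is at least $e^{-5\omega}$. Since $|y_*|\ge1/C$, there is an absolute constant $C_*$ such that

$$g_k\big(k,(x_*,y_*v_k)\big)\ge g_*:=e^{-C_*r}.$$

**The other noises.** We have $\Delta_k(u)\le\frac12\sum_\pm e^{-\|u\pm rv_k\|^2/2}$. For any two centres $w,w'$,

$$e^{-\|u-w\|^2/2}\,e^{-\|u-w'\|^2/2}\le e^{-\|w-w'\|^2/4}.$$

It follows that $\phi_{\eta_j}(u)\Delta_k(u)\le\frac54\chi_{jk}$ for all $u$. For $\omega\le1$, we also have $\Delta_k(\omega\nu')\le\omega^2e^{r-r^2/2}\le\omega^2\chi_{jk}$. Thus $g_k(j,\nu)\le C\chi_{jk}$ for all $\nu\in\mathcal V$.

For $j\ne k$, this is at most $Ce^{-A^2m/4}$ by (8). Since $r\le8Am$, we have $g_*\ge e^{-8C_*Am}$. Fix $A$ large enough that $g_k(j,\nu)\le g_*/2$ for all $j\ne k$ and all $\nu$.

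In instance $k$ we now have $L^\star\le f_*-ag_*$, while $F_k(j,\nu)\ge f_*-ag_*/2$ for $j\ne k$. Every round that uses a noise other than $k$ therefore costs at least $ag_*/2$.

### H.4 Only the Matching Noise Is Informative

Under noise $j$, the observation $(\widehat X,Y)$ is a function of $X'+\eta_j$ and of independent variables whose law is the same in all instances. In instance $k$, the density of $X'+\eta_j$ with respect to $\mathcal N(0,2I_m)$ is

$$z\mapsto\mathbb E\Big[\big(1+as_k(z/2+U)\big)\big(1+\tfrac14s_j(z/2-U)\big)\Big]\ge\tfrac14,\qquad U\sim\mathcal N(0,\tfrac12I_m).$$

Instance $0$ corresponds to $a=0$.

Expand the coefficient of $a$ by the product formula for cosines. Each term either contains the factor $e^{-r^2/2}$, or is a bounded multiple of $\mathbb E\cos(t+w^\top U)$ with $t\in\mathbb R$ and $w\in\{rv_k,\ r(v_k\pm v_j)\}$. The latter expectation has modulus at most $e^{-\|w\|^2/4}\le\chi_{jk}$.

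The two densities thus differ by at most $Ca\chi_{jk}$ at every point. By data processing, and since the chi-square divergence bounds the KL divergence, one round with noise $j$ contributes KL divergence at most $Ca^2\chi_{jk}^2$.

Let $\mathbb P_k$ be the law of the transcript in instance $k$, and let $T_j$ be the number of rounds with noise $j$. The chain rule and (8) give

$$\frac1K\sum_kD_{\mathrm{KL}}(\mathbb P_0\,\|\,\mathbb P_k)\le\frac{Ca^2}K\sum_j\mathbb E_0[T_j]\sum_k\chi_{jk}^2\le\frac{2Ca^2T}K.$$

Take $a=\min\{1,\sqrt{K/T}\}/C'$, with $C'\ge4$ large enough that the right side is at most $1/8$. By Pinsker's and Jensen's inequalities,

$$\frac1K\sum_k\mathbb E_k[T_k]\le\frac TK+\frac T4\le\frac T2.$$

Some instance $k$ therefore has $\mathrm{Reg}_T\ge ag_*T/4$. Since $g_*=e^{-C_*Aq\sqrt m}$ and $K\ge(q/2)^{m-1}$, this proves (7), and with it Theorem 5. ∎
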